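# When Can Scenario Variables Be Fixed? A Separation between Regular and Wasserstein Chance Constrained Programs with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable fixing simplifies a sample-based chance constrained program by proving in advance that certain scenarios are satisfied or violated. We ask how many variables can be fixed efficiently in high dimension, for a single linear chance constraint with risk level below 1/2.

First, consider a Wasserstein ball of finite type and fixed positive radius, in the Mahalanobis norm, around $N$ samples of a known $m$-dimensional Gaussian law. We give a procedure that is valid on every data set and, with high probability, fixes all but $(m\log N)^{C}$ of the $N$ binary variables. The exponent $C$ depends on the risk level, type and radius. The procedure allows any linear objective and compact convex deterministic set. It uses $O(\log N)$ convex programs and polynomially many other operations, and it extends to a class of light-tailed elliptical laws.

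Second, consider the regular program or the type $\infty$ ball. On a basic Gaussian instance with polynomially many scenarios $N\ge m^{1+\alpha}$, no valid polynomial-time procedure fixes even one variable with inverse-polynomial probability, unless worst-case lattice problems admit polynomial-time quantum algorithms. The same holds for finite type when the radius decays polynomially.

*Key words*: Chance Constraint; Distributionally Robust; Variable Fixing; Average-Case Complexity

---

## 1. Introduction

Let $\widehat{\mathbb P}$ be the empirical distribution of scenarios $\xi^1,\dots,\xi^N\in\mathbb R^m$, where $m\ge2$ and $N\ge3$. We study the Distributionally Robust Chance Constrained Program (DRCCP)

$$v^*=\min_{x\in\mathcal X}\Big\{c^\top x:\ \inf_{\mathbb Q\in\mathcal P_q}\mathbb Q\{a(x)^\top\xi\le b(x)\}\ge1-\varepsilon\Big\}.\tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is compact and convex, $a$ and $b$ are affine, and $\varepsilon\in(0,1/2)$. The set $\mathcal P_q$ contains all laws on $\mathbb R^m$ within type $q$ Wasserstein distance $\theta$ of $\widehat{\mathbb P}$, in the Euclidean norm. For $\theta=0$, problem (1) is the Regular Chance Constrained Program (RCCP).

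Mixed-integer formulations attach a binary variable to each scenario to record its *status*

$$z_j(x)=\mathbb I\{a(x)^\top\xi^j\le b(x)\}.$$

When $q=\infty$, the term $\theta\|a(x)\|$ is added on the left of this inequality. Jiang and Xie (2025) determine some statuses in advance by comparing restricted outer approximations with an inner approximation. For three models, they also compute the limiting share of variables fixed by their single-scenario test, and they observe that it falls as the dimension grows. We ask whether this decline comes from their test or from the problem itself. The following definition allows any test.

**DEFINITION 1.** A *fixing procedure* returns disjoint sets $\mathcal S_0,\mathcal S_1\subseteq[N]$ and possibly a feasible incumbent $x^U$. Let $v^U=c^\top x^U$, with $v^U=\infty$ if there is no incumbent. A point $x$ *agrees* with the output if $z_j(x)=0$ on $\mathcal S_0$ and $z_j(x)=1$ on $\mathcal S_1$.

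- The procedure is *safe* if, on every data set, every feasible $x$ with $c^\top x<v^U$ agrees.
- It is *weakly safe* if, on every feasible instance, the incumbent is optimal or some optimal solution agrees.

Safe procedures are weakly safe. Our algorithm is safe, and our lower bound covers all weakly safe procedures.

### 1.1. Relevant Literature of Variable Fixing

Chance constrained programs are NP-hard in the worst case, with or without ambiguity (Luedtke et al. 2010, Xie and Ahmed 2020). Exact methods therefore rely on coefficient strengthening, dual bounds and screening (Song et al. 2014, Ahmed et al. 2017, Ho-Nguyen et al. 2023, Porras et al. 2023). Van Dessel and Glineur (2025) develop presolve rules for low-dimensional uncertainty. Inner approximations supply incumbents (Jiang and Xie 2023), and the sequential method of Wang et al. (2026) converges to critical points.

The closest analysis is section 6 of Jiang and Xie (2025). We use the elliptical model with the Mahalanobis norm from their section 6.3. In that model the population problem is a second-order cone program, but the sampled problem is nonconvex. We know of no earlier guarantee that almost all of its variables can be fixed in growing dimension. We also know of no earlier average-case lower bound for fixing.

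### 1.2. Relevant Literature of Certification on Random Data

Our moment tests come from testable learning (Rubinfeld and Vasilyan 2023, Gollakota et al. 2023a). Diakonikolas et al. (2023a) test moments on thin slabs to bound the disagreement between nearby halfspaces. Gollakota et al. (2023b) test moments on a band to analyze a smoothed ramp loss. We borrow this slicing and use it to certify a second-order expansion of the worst-case value-at-risk.

Our lower bound uses continuous learning with errors (CLWE), introduced by Bruna et al. (2021). Its "parallel pancake" distributions go back to Diakonikolas et al. (2017), and it has been applied to agnostic learning (Diakonikolas et al. 2023b). Proving that certification is hard by planting an undetectable solution is an established strategy (see, e.g., Bandeira et al. 2020). Del Pia (2026) uses lattice hardness for a different question in integer programming. What is specific to our construction is a planted optimum that forces a chosen scenario to have a chosen status.

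### 1.3. Summary of Contributions

(i) For fixed $q<\infty$ and $\theta>0$, and a known light-tailed spherical law, a moment test certifies second-order cone cuts for (1). Each cut is tight in a prescribed direction up to $(m\log N)^{C}/N^2$ (Theorem 1 and Lemma 2).

(ii) In the same setting, $O(\log N)$ such cuts fix all but $(m\log N)^C$ variables with high probability (Theorem 2). No uniqueness or constraint qualification is needed. The bound is informative once $N$ exceeds a fixed power of $m$.

(iii) Suppose that $\theta=0$, that $q=\infty$, or that $\theta$ is polynomially small. Then fixing one variable of a Gaussian instance with polynomial sample size $N\ge m^{1+\alpha}$ is as hard as CLWE. So is certifying a relative gap of $m^{-\alpha}$ (Theorem 3).

Thus, if CLWE is hard, Wasserstein robustness of finite type makes variable fixing tractable on data for which it is intractable in the regular program. This contrasts with the experiments of Jiang and Xie (2025), where the type 1 model was the harder one for big-M solvers.

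**Organization.** Section 2 derives the expansion behind the cuts, and Section 3 gives the fixing procedure. Section 4 proves the lower bound, and Section 5 concludes. Two auxiliary proofs are in Appendix A.

**Notation.** We write $\mathbb Pf$ for the expectation of $f$ under $\mathbb P$, $\mathbf e$ for the all-ones vector, and $y_+=\max\{y,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. In Sections 2 and 3, the letter $C$ and the symbol $O(\cdot)$ hide constants that depend only on $\varepsilon,q,\theta$ and the constant $K$ of Assumption 1.

## 2. A Certified Expansion under Type $q$ Wasserstein Ambiguity Set with $q\in[1,\infty)$

In Sections 2 and 3, the parameters $q\in[1,\infty)$ and $\theta>0$ are fixed.

### 2.1. Worst-Case Value-at-Risk

For a random variable $Z$ with distribution function $F$, let $F^{-1}(p)=\inf\{s:F(s)\ge p\}$ and

$$\Gamma_Z(\beta)=\int_{1-\varepsilon}^1(\beta-F^{-1}(p))_+^q\,dp=\int_{-\infty}^\beta q(\beta-s)^{q-1}(F(s)-1+\varepsilon)_+\,ds.\tag{2}$$

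This function is convex, and it is strictly increasing where it is positive. Let $Q(Z)=F^{-1}(1-\varepsilon)$, and let $V(Z)$ be the root of $\Gamma_Z(\beta)=\theta^q$. Since $\Gamma_Z(\beta)\le(\beta-Q(Z))_+^q$, we have $V(Z)-Q(Z)\ge\theta$.

For a unit vector $u$, write $\widehat Q(u)$ and $\widehat V(u)$ for these quantities when $Z=u^\top\xi$ and $\xi\sim\widehat{\mathbb P}$. The known reformulation of (1) (Xie 2021; see equation (19) of Jiang and Xie 2025) states that its chance constraint is

$$b(x)\ge\|a(x)\|\,\widehat V\big(a(x)/\|a(x)\|\big).\tag{3}$$

When $a(x)=0$, this is read as $b(x)\ge0$.

Let $\psi_\gamma(y)=\min\{\gamma,y_+\}^q$. Splitting $\int_0^1\psi_\gamma(\beta-F^{-1}(p))\,dp$ at $p=1-\varepsilon$ shows that, for $\gamma\ge0$,

$$\mathbb E\,\psi_\gamma(\beta-Z)-(1-\varepsilon)\gamma^q\le\Gamma_Z(\beta),\quad\text{with equality if }\gamma=\beta-Q(Z).\tag{4}$$

The procedure compares the data with a known law $\mathbb P$. Let $s_*$ and $t_*$ be the values of $Q$ and $V$ for the first coordinate of $\xi\sim\mathbb P$.

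**ASSUMPTION 1.** *The law $\mathbb P$ is rotation invariant. For some $K\ge1$, its first two coordinates have joint density at most $Ke^{-(|s|+|y|)/K}$, and its first coordinate has density at least $1/K$ on $[s_*-2,t_*+3]$.*

The law $\mathcal N(0,I_m)$ satisfies Assumption 1 with $K$ independent of $m$. So do its scale mixtures with scales in a fixed compact subset of $(0,\infty)$. The corresponding elliptical laws, with the Mahalanobis norm, reduce to this case by an affine change of $\xi$. The upper density bound and $\varepsilon<1/2$ give $1/C\le s_*<t_*\le C$.

### 2.2. The Slice Test

Given $\rho\in(0,1/2]$, cover $[s_*-2,t_*+2]$ by consecutive half-open intervals of length $\rho$ inside $[s_*-2,t_*+3]$. We call them *slices*. The data *pass the $(k,\zeta,\rho)$-test at a unit vector $\bar u$* if, for every monomial $M(\xi)$ of degree at most $k$ and every slice $J$,

$$|(\widehat{\mathbb P}-\mathbb P)M|\le\zeta m^{-k},\qquad\big|(\widehat{\mathbb P}-\mathbb P)\big[M\,\mathbb I\{\bar u^\top\xi\in J\}\big]\big|\le\zeta m^{-k}\rho .$$

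**LEMMA 1.** *Under Assumption 1, for every sufficiently small $\tau>0$ there are $k$ and $\zeta$, independent of $m$ and $N$, with the following property. Suppose that $\rho\le\tau$ and the data pass the test at $\bar u$. Let $w\perp\bar u$ be a unit vector, and put $T=\bar u^\top\xi$ and $Y=w^\top\xi$. Then, with $C$ independent of $\tau$:*

*(i) For every unit $u$, the distribution functions of $u^\top\xi$ under $\widehat{\mathbb P}$ and $\mathbb P$ differ by at most $\tau$. Moreover, $\widehat{\mathbb P}(u^\top\xi)^4\le C$ and $|\widehat Q(u)-s_*|+|\widehat V(u)-t_*|\le C\tau$.*

*(ii) For every slice $J$, we have $|(\widehat{\mathbb P}-\mathbb P)\{T\in J\}|\le\tau\rho$. The two conditional laws of $Y$ given $T\in J$ have fourth moments at most $C$ and are within $\tau$ in type 2 Wasserstein distance.*

*(iii) For every interval $I\subseteq[s_*-1,t_*+1]$,*

$$\frac{|I|-2\rho}{C}\le\widehat{\mathbb P}\{T\in I\}\le C(|I|+\rho),\qquad|\widehat{\mathbb P}[Y\,\mathbb I\{T\in I\}]|\le C(\tau|I|+\rho).$$

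*Proof.* See Appendix A.1. □

**LEMMA 2.** *Under Assumption 1, for all $k$ and $\zeta$ there is $C_1\ge1$, independent of $m$ and $N$, such that the following holds. Suppose that*

$$\rho=C_1(m\log N)^{2k+1}/N\le1/2\tag{5}$$

*and that the scenarios are i.i.d. from $\mathbb P$. Then, with probability at least $1-N^{-2}$:*

- *the test passes at every unit vector;*
- *$\max_j\|\xi^j\|\le C\sqrt m\log N$;*
- *every slab of width $\ell$ has $\widehat{\mathbb P}$-mass at most $C(\ell+\rho)$.*

*Proof.* See Appendix A.2. □

### 2.3. The Expansion

Define the weights and the slope

$$\pi_j=(\widehat V(\bar u)-\bar u^\top\xi^j)^{q-1}\,\mathbb I\{\widehat Q(\bar u)\le\bar u^\top\xi^j<\widehat V(\bar u)\},\qquad g(\bar u)=(I_m-\bar u\bar u^\top)\frac{\sum_j\pi_j\xi^j}{\sum_j\pi_j}.$$

The next theorem is deterministic. A test at one direction controls $\widehat V$ in all directions.

**THEOREM 1.** *Under Assumption 1, for every $\eta>0$ there are $k,\zeta,\rho_0$ and $C_2\ge1$, depending only on $\eta,\varepsilon,q,\theta,K$, with the following property. Let $\rho\le\rho_0$ and $\delta=C_2\rho^2$. If the data pass the test at $\bar u$, then $|\widehat V(\bar u)-t_*|\le\eta$, $\|g(\bar u)\|\le\eta$, and*

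$$\big|\widehat V(u)-\widehat V(\bar u)-g(\bar u)^\top u\big|\le\eta\|u-\bar u\|^2+\delta\quad\text{for all unit }u.\tag{6}$$

We work under the hypotheses of Lemma 1 and choose $\tau$ at the end. Until then, no constant depends on $\tau$. Suppose first that $r=\|u-\bar u\|\in(0,1]$. Write $u=(1-r^2/2)\bar u+\bar rw$, where $w\perp\bar u$ is a unit vector and $0\le\bar r\le r$. Set

$$Z=u^\top\xi,\qquad D=Z-T=\bar rY-\tfrac{r^2}2T,\qquad E=\tau r^2+r^4+\rho r+\rho^2.$$

The main estimate concerns the first-order remainder of a hinge function,

$$R_s=(s-Z)_+-(s-T)_++D\,\mathbb I\{T<s\}.$$

**LEMMA 3.** *For every $s\in[s_*-1,t_*+1]$,*

$$\widehat{\mathbb P}\{|D|\ge|s-T|\}\le C(r+\rho)\qquad\text{and}\qquad|(\widehat{\mathbb P}-\mathbb P)R_s|\le CE.$$

*Proof.* We have $R_s=(Z-s)_+$ if $T<s$, and $R_s=(s-Z)_+$ otherwise. Hence $0\le R_s\le|D|\,\mathbb I\{|D|\ge|s-T|\}$.

If $T$ lies in no slice, then $|s-T|\ge1$. Both $R_s$ and the indicator are then at most $D^4$, whose mean is at most $Cr^4$ under either law.

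For a slice $J$, let $\ell_J=\operatorname{dist}(s,J)$ and $\omega_J=\min\{1,r^2/\ell_J^2\}$. Then

$$\sum_J\rho\,\omega_J\le C(r+\rho).\tag{7}$$

Under either law, $\{T\in J\}$ has mass at most $C\rho$, and the conditional mean of $D^4$ is at most $Cr^4$. The conditional probability of $|D|\ge\ell_J$ is therefore at most $C\omega_J^2$. Together with (7), this proves the first bound.

By Cauchy–Schwarz, the conditional mean of $R_s$ is at most $Cr\omega_J$. In particular, the at most two slices with $\ell_J=0$ contribute $O(\rho r)$ to the second bound.

On any other slice, $R_s$ is a 1-Lipschitz function of $Z$ that vanishes unless $|D|\ge\ell_J$. By Lemma 1(ii), we can couple the two conditional laws as $(T,Y)$ and $(T',Y')$ with $\mathbb E|Y-Y'|^2\le\tau^2$. Then $|Z-Z'|\le\rho+r|Y-Y'|$. By Cauchy–Schwarz, the two conditional means of $R_s$ differ by at most $C(\rho+\tau r)\omega_J$.

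The two masses of the slice differ by at most $\tau\rho$. So the slice contributes at most $C\rho\,\omega_J(\rho+\tau r)$. By (7), the sum of these contributions is at most $C(r+\rho)(\rho+\tau r)\le CE$. □

*Proof of Theorem 1.* Let $s_0=\widehat Q(\bar u)$, $\beta_0=\widehat V(\bar u)$, $s_1=\widehat Q(u)$ and $\beta_1=\widehat V(u)$. Put $\gamma_i=\beta_i-s_i\ge\theta$.

**Step 1: $|s_1-s_0|\le C(r+\rho)$.** By Lemma 3, the empirical distribution functions of $Z$ and $T$ differ by $O(r+\rho)$ on $[s_*-1,t_*+1]$.

If $s_0<s<s_1$, then $\widehat{\mathbb P}\{Z\le s\}<1-\varepsilon\le\widehat{\mathbb P}\{T\le s_0\}$, so $\widehat{\mathbb P}\{s_0<T\le s\}\le C(r+\rho)$. If $s_1<s<s_0$, then $\widehat{\mathbb P}\{T\le s\}<1-\varepsilon\le\widehat{\mathbb P}\{Z\le s_1\}$, so $\widehat{\mathbb P}\{s_1<T\le s\}\le C(r+\rho)$. In both cases the lower bound in Lemma 1(iii) gives the claim.

**Step 2: regularity of the first derivatives.** Call $(\beta,\gamma)$ *admissible* if $\gamma\ge\theta$ and $[\beta-\gamma,\beta]\subseteq[s_*-1,t_*+1]$. For small $\tau$, this holds whenever $\beta$ lies between $\beta_0$ and $\beta_1$ and $\gamma$ lies between $\gamma_0$ and $\gamma_1$. Let $\psi'_\gamma(y)=qy^{q-1}\mathbb I\{0<y\le\gamma\}$, and define

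$$A(\beta,\gamma)=\widehat{\mathbb P}\,\psi'_\gamma(\beta-T),\qquad B(\beta,\gamma)=\widehat{\mathbb P}[Y\psi'_\gamma(\beta-T)].$$

Let $\mu$ be the measure on $[0,\infty)$ with $\mu[0,y)=qy^{q-1}$ for $y>0$. Then

$$\psi'_\gamma(\beta-T)=\int\mathbb I\{\beta-\gamma\le T<\beta-\sigma\}\,d\mu(\sigma),$$

and only a bounded range of $\sigma$ contributes. Take two admissible pairs at $\ell_1$-distance $\ell$. Their integrands differ by a signed sum of indicators of at most two intervals, of total length at most $2\ell$. Write $A,A'$ and $B,B'$ for the values at the two pairs. Lemma 1(iii) gives

$$|A-A'|\le C(\ell+\rho),\qquad|B-B'|\le C(\tau\ell+\rho),\qquad|B|\le C\tau,\qquad A\ge1/C.\tag{8}$$

The last inequality uses the mass of $\{\beta-\theta\le T<\beta-\theta/2\}$.

Put $A_0=A(\beta_0,\gamma_0)$ and $B_0=B(\beta_0,\gamma_0)$. Then $g(\bar u)^\top w=B_0/A_0$. Since $w\perp\bar u$ is arbitrary, $\|g(\bar u)\|\le C\tau$.

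**Step 3: comparison of the two directions.** Define

$$H(\gamma)=\widehat{\mathbb P}\,\psi_\gamma(\beta_1-Z)-\widehat{\mathbb P}\,\psi_\gamma(\beta_0-T).$$

By (4), $H(\gamma_1)\ge0\ge H(\gamma_0)$. Fix $\gamma$ between $\gamma_0$ and $\gamma_1$ with $H(\gamma)=0$.

Let $\nu$ be the restriction of $\mu$ to $[0,\gamma)$, minus an atom of mass $q\gamma^{q-1}$ at $\gamma$. Its total variation is at most $C$, and

$$\psi_\gamma(y)=\int(y-\sigma)_+\,d\nu(\sigma),\qquad\psi'_\gamma(y)=\int\mathbb I\{y>\sigma\}\,d\nu(\sigma).$$

Consequently,

$$\psi_\gamma(\beta_1-Z)-\psi_\gamma(\beta_1-T)=-D\,\psi'_\gamma(\beta_1-T)+\int R_{\beta_1-\sigma}\,d\nu(\sigma).$$

We apply $\widehat{\mathbb P}-\mathbb P$ to this identity, term by term.

- The left side has $\mathbb P$-mean zero, by rotation invariance.
- The integral contributes $O(E)$, by Lemma 3.
- The term $Y\psi'_\gamma(\beta_1-T)$ has $\mathbb P$-mean zero, by symmetry.
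- The function $y\mapsto y\psi'_\gamma(\beta_1-y)$ has total variation at most $C$. So $(\widehat{\mathbb P}-\mathbb P)[T\psi'_\gamma(\beta_1-T)]=O(\tau)$, by Lemma 1(i).

We obtain

$$0=H(\gamma)=\int_{\beta_0}^{\beta_1}A(\beta,\gamma)\,d\beta-\bar rB(\beta_1,\gamma)+O(E).\tag{9}$$

Let $\Delta=\beta_1-\beta_0$. By (8) and (9), $|\Delta|\le C(\tau r+E)$. With Step 1, every pair in (9) is therefore within $C(r+\rho)$ of $(\beta_0,\gamma_0)$. By (8), replacing $A$ and $B$ by $A_0$ and $B_0$ changes (9) by at most

$$C|\Delta|(r+\rho)+Cr\big(\tau(r+\rho)+\rho\big)\le CE.$$

Thus $\Delta=\bar rB_0/A_0+O(E)=g(\bar u)^\top u+O(E)$.

**Step 4: choice of $\tau$.** If $r\le\tau^{1/4}$, then $E\le3\sqrt\tau\,r^2+2\rho^2/\sqrt\tau$. If $\tau^{1/4}<r\le2$, then Lemma 1(i) and Step 2 bound the left side of (6) by $C\tau\le C\sqrt\tau\,r^2$. Choose $\tau$ with $C\sqrt\tau\le\eta$, and take $\rho_0=\tau$ and $C_2=C/\sqrt\tau$. □

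## 3. Variable Fixing for DRCCPs under Type $q$ Wasserstein Ambiguity Set with $q\in[1,\infty)$

### 3.1. Conic Cuts

Apply Theorem 1 with $\eta=t_*/64$, and decrease $\rho_0$ so that $\delta\le\eta$. Define

$$L_{\bar u}(a)=(\widehat V(\bar u)-2\eta)\|a\|+(g(\bar u)+2\eta\bar u)^\top a.$$

Then $L_{\bar u}(\bar u)=\widehat V(\bar u)$. Since $\|u-\bar u\|^2=2-2\bar u^\top u$, inequality (6) becomes

$$L_{\bar u}(u)-\delta\le\widehat V(u)\le L_{\bar u}(u)+2\eta\|u-\bar u\|^2+\delta.\tag{10}$$

For a finite set $\mathcal U$ of directions that pass the test, let

$$\mathcal X_{\mathcal U}(\lambda)=\{x\in\mathcal X:\ L_{\bar u}(a(x))+\lambda\|a(x)\|\le b(x)\ \ \forall\bar u\in\mathcal U\}.$$

For $\lambda\ge-\delta$, the coefficient of $\|a(x)\|$ in each constraint is at least $t_*/2$. These are therefore second-order cone constraints. By (3) and (10), $\mathcal X_{\mathcal U}(-\delta)$ is an outer approximation of (1). We search for incumbents in the tightened set $\mathcal X_{\mathcal U}(2\delta)$.

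When $a(x)\ne0$, we call $u=a(x)/\|a(x)\|$ the *direction* of $x$ and $\beta=b(x)/\|a(x)\|$ its *level*. Its violation of the tightened cuts is

$$\operatorname{viol}(x)=\max_{\bar u\in\mathcal U}L_{\bar u}(u)+2\delta-\beta.$$

**LEMMA 4.** *Let $x,x'\in\mathcal X$ have directions $u,u'$. If $t_*\|u-u'\|^2/8\ge\operatorname{viol}(x)+\operatorname{viol}(x')$, then some strict convex combination of $x$ and $x'$ lies in $\mathcal X_{\mathcal U}(2\delta)$.*

*Proof.* Let $y$ be the combination with weights proportional to $1/\|a(x)\|$ and $1/\|a(x')\|$. Then $(a(y),b(y))$ is a positive multiple of $(u+u',\beta+\beta')$, where $\beta$ and $\beta'$ are the two levels. Let $f=L_{\bar u}+2\delta\|\cdot\|$ with $\bar u\in\mathcal U$. Since $\|u+u'\|\le2-\|u-u'\|^2/4$,

$$f(u+u')\le f(u)+f(u')-t_*\|u-u'\|^2/8\le\beta+\beta'.\qquad\square$$

### 3.2. Implementation of the Variable Fixing Procedure

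The loop below is a cutting-plane method in the manner of Kelley (1960). The curvature of the cuts makes it converge geometrically in every dimension.

**Algorithm 1** Variable Fixing Procedure for DRCCP (1)

1. Set $\rho=C_1(m\log N)^{2k+1}/N$ and choose a unit vector $u_0$. If $\rho>\rho_0$, or if any test below fails, stop and fix nothing.
2. For $i=1,2,\dots$, run the test at $u_{i-1}$ and let $\mathcal U=\{u_0,\dots,u_{i-1}\}$.
   - If $\mathcal X_{\mathcal U}(2\delta)$ is empty, set $v^U=\infty$ and go to line 3.
   - Let $x_i$ be the least-norm minimizer of $c^\top x$ over $\mathcal X_{\mathcal U}(2\delta)$.
   - If $x_i$ satisfies (3), set $x^U=x_i$ and go to line 3. Otherwise let $u_i$ be the direction of $x_i$.
3. Minimize $c^\top x$ over $\mathcal X_{\mathcal U}(-\delta)$, obtaining $x^L$ and $v^L$. If $v^L=v^U$, the instance is solved or proved infeasible. In that case fix all variables, according to $x^U$ if it exists, and stop.
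4. Let $u^L$ and $\beta^L$ be the direction and level of $x^L$. Put $h_j=\sqrt{48\delta/t_*}\,(\|\xi^j\|+t_*)+3\delta$, and return
$$\mathcal S_0=\{j:(u^L)^\top\xi^j>\beta^L+h_j\},\qquad\mathcal S_1=\{j:(u^L)^\top\xi^j<\beta^L-h_j\}.$$

We use real arithmetic and assume that convex programs are solved exactly. An evaluation of $\widehat V$, which is a monotone scalar equation, counts as one operation. So does an evaluation of a moment of $\mathbb P$ in the test.

**THEOREM 2.** *Fix $\varepsilon\in(0,1/2)$, $q\in[1,\infty)$ and $\theta>0$, and let $\mathbb P$ satisfy Assumption 1. There is $C_0=C_0(\varepsilon,q,\theta,K)$ such that:*

*(i) On every data set, Algorithm 1 is safe. It solves $O(\log N)$ convex programs over $\mathcal X$, each with $O(\log N)$ cone constraints, and performs polynomially many other operations.*

*(ii) Suppose that the scenarios are i.i.d. from $\mathbb P$. With probability at least $1-N^{-2}$, simultaneously for all $n$, all compact convex $\mathcal X$, all $c$ and all affine $a,b$, at most $(m\log N)^{C_0}$ variables remain unfixed.*

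*(iii) On the same event, suppose that $N\ge(m\log N)^{C_0}$, $a(x)=x$, $b\equiv1$ and $0\in\mathcal X$. Then $v^L\le v^*\le v^U$ and $v^U-v^L\le(m\log N)^{C_0}N^{-2}|v^L|$.*

*Proof.* **Step 1: the number of iterations.** Suppose that $x_i$ violates (3). Then $a(x_i)\ne0$, because otherwise the cuts would give $b(x_i)\ge0$. Let $\beta_i$ be its level and $r_i=\|u_i-u_{i-1}\|$. By (10),

$$\widehat V(u_i)>\beta_i\ge L_{u_{i-1}}(u_i)+2\delta\ge\widehat V(u_i)-2\eta r_i^2+\delta.$$

Hence $2\eta r_i^2>\delta$. After $u_i$ is added to $\mathcal U$,

$$0<\operatorname{viol}(x_i)=\widehat V(u_i)+2\delta-\beta_i\le2\eta r_i^2+\delta\le4\eta r_i^2 .$$

Suppose that $x_{i+1}$ also violates (3). Order points lexicographically by $(c^\top x,\|x\|)$. The point $x_{i+1}$ is feasible at iteration $i$ and differs from $x_i$, so $x_i$ strictly precedes it. Every strict convex combination of the two then precedes $x_{i+1}$, and so it is infeasible at iteration $i+1$.

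Since $\operatorname{viol}(x_{i+1})\le0$, Lemma 4 gives $t_*r_{i+1}^2/8<4\eta r_i^2$. That is,

$$r_{i+1}^2<r_i^2/2.$$

We also have $r_1\le2$ and $r_i^2>\delta/(2\eta)$, with $\delta\ge N^{-2}$. So there are $O(\log N)$ iterations. Each test involves at most $(m+1)^k$ monomials and $O(N)$ slices.

**Step 2: safety.** Every feasible point that improves on the incumbent lies in

$$\mathcal Y=\{x\in\mathcal X_{\mathcal U}(-\delta):c^\top x<v^U\}.$$

If $v^L=v^U$, this set is empty. Otherwise $x^L\in\mathcal Y$.

The set $\mathcal Y$ is convex and disjoint from $\mathcal X_{\mathcal U}(2\delta)$. Hence each $x\in\mathcal Y$ has $a(x)\ne0$ and $0<\operatorname{viol}(x)\le3\delta$. By Lemma 4, its direction satisfies

$$\|u-u^L\|\le\sqrt{48\delta/t_*}.$$

Each $L_{\bar u}$ is $3\eta$-Lipschitz on the unit sphere, so the level of $x$ satisfies $|\beta-\beta^L|\le3\eta\|u-u^L\|+3\delta$. It follows that $u^\top\xi^j-\beta$ differs from $(u^L)^\top\xi^j-\beta^L$ by at most $h_j$. Thus $x$ agrees with the output, which proves (i).

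**Step 3: the number of unfixed variables.** If $\rho>\rho_0$, then $N\le C(m\log N)^{2k+1}$ and (ii) is immediate. Otherwise we work on the event of Lemma 2, which does not involve $\mathcal X,c,a,b$. No test fails, and $h_j\le C\rho\sqrt m\log N$ for all $j$. The unfixed scenarios lie in one slab with width of this order. Their number is therefore at most

$$CN\rho\sqrt m\log N\le C(m\log N)^{2k+2}.$$

Since $m\log N>2$, the constant can be absorbed into the exponent.

**Step 4: the gap.** For $C_0$ large, the hypothesis of (iii) gives $\rho\le\rho_0$. For unit $u$ we have $L_{\bar u}(u)-\delta\ge t_*-7\eta\ge t_*/2$. Hence $\|x^L\|\le2/t_*$, and $x^L/(1+6\delta/t_*)$ belongs to $\mathcal X_{\mathcal U}(2\delta)$. Therefore $v^U-v^L\le(6\delta/t_*)|v^L|$. Finally, $\delta=C_2\rho^2$. □

For $q=1$, Theorem 2 reduces the exact big-M formulation to one with $(m\log N)^{C_0}$ binary variables. The better of its solution and the incumbent is optimal for (1).

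## 4. Hardness of Variable Fixing for RCCPs and for Type $\infty$ Wasserstein Ambiguity Set

When $\theta=0$ or $q=\infty$, constraint (3) holds with $\widehat V=\widehat Q+\theta$. The Lipschitz function $\psi_\gamma$ is then replaced by an indicator, and Lemma 3 no longer supplies a second-order error bound. This section shows that the obstacle is computational.

### 4.1. The Instance and the Hardness Assumption

Let $m=n$ and $s_*=\Phi^{-1}(1-\varepsilon)$. Consider

$$v^*=\min_{x\in[-2/s_*,\,2/s_*]^n}\Big\{-\mathbf e^\top x:\ \inf_{\mathbb Q\in\mathcal P_q}\mathbb Q\{x^\top\xi\le1\}\ge1-\varepsilon\Big\}.\tag{11}$$

With $\mathcal N(0,I_n)$ scenarios, this is the centered Gaussian model in proposition 8 of Jiang and Xie (2025), with a box added.

In the CLWE problem of dimension $d$, an algorithm draws independent pairs $(G,y)\in\mathbb R^d\times\mathbb R/\mathbb Z$ with $G\sim\mathcal N(0,I_d)$. It must distinguish two cases.

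- *Null:* $y$ is uniform and independent of $G$.
- *Planted:* $y=\sqrt d\,w^\top G+\nu\bmod1$, where $w$ is a hidden unit vector and $\nu\sim\mathcal N(0,1/\log^2d)$ is independent noise.

Bruna et al. (2021) give a polynomial-time quantum reduction from the worst-case lattice problems GapSVP and SIVP, with approximation factor $\widetilde O(d/\beta)$, to $\mathrm{CLWE}_{\beta,\gamma}$. It applies when $\beta\in(0,1)$, $\gamma\ge2\sqrt d$, and $\gamma/\beta$ is polynomially bounded. In their normalization, our problem has $\gamma=\sqrt{2\pi d}$ and $\beta=\sqrt{2\pi}/\log d$.

**THEOREM 3.** *Fix $\varepsilon\in(0,1/2)$ and $\alpha\in(0,1)$. Let $N=N(n)\ge n^{1+\alpha}$ be polynomially bounded, and let $N$ and $\theta$ be efficiently computable. Assume one of the following:*

*(a) $\theta=0$;*

*(b) $q=\infty$ and $\theta$ is fixed;*

*(c) $q<\infty$ is fixed and $0<\theta\le n^{-\alpha}$.*

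*Suppose that a polynomial-time procedure for (11) has one of the two properties below. In each, the probability is over i.i.d. $\mathcal N(0,I_n)$ scenarios and the procedure's randomness, and the bound holds for all large $n$.*

*(i) It is weakly safe, and it fixes at least one variable with probability at least $n^{-O(1)}$.*

*(ii) It returns $v^L\le v^*$ on every data set, and $v^*-v^L\le n^{-\alpha}|v^*|$ with probability at least $n^{-O(1)}$.*

*Then CLWE can be solved in polynomial time. Consequently, GapSVP and SIVP have polynomial-time quantum algorithms with approximation factor $\widetilde O(d)$.*

### 4.2. Planting an Optimum with a Prescribed Status

*Proof.* Given $d$, let $n=\lceil d^{3/\alpha}\rceil$. Put $s'=s_*+\theta$ in case (b), and $s'=s_*$ otherwise. Define

$$\kappa=\frac1{32s'},\quad h=\frac\kappa d,\quad\lambda=\sqrt{\kappa h}=h\sqrt d,\quad\chi=\sqrt{1-\lambda^2},\quad p=s_*-\frac h4,\quad\Lambda=\frac1{s'-h/16}.$$

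Asymptotic notation refers to $d\to\infty$. We have $\sqrt{n/N}=o(h)$ and $n^{-\alpha}=o(h^2)$. In all three cases,

$$\widehat V(u)\ge\widehat Q(u)+s'-s_*.\tag{12}$$

Let $u_0=\mathbf e/\sqrt n$, so that (11) maximizes $u_0^\top x$. Call a feasible point *exceptional* if $u_0^\top x\ge\Lambda$. Such a point has $\|x\|\ge\Lambda$. By (3) and (12), its direction $u$ satisfies

$$\widehat Q(u)\le s_*-h/16.\tag{13}$$

**Step 1: construction.** Choose $j\in[N]$ and $\sigma\in\{-1,1\}$ uniformly, and draw $\xi^j\sim\mathcal N(0,I_n)$. Let $\xi^\perp$ be the component of $\xi^j$ orthogonal to $u_0$, and set

$$u_1=\chi u_0+\sigma\lambda\,\xi^\perp/\|\xi^\perp\|.$$

Let $W$ be an $n\times d$ matrix whose columns are orthonormal and orthogonal to $u_0$ and $\xi^j$.

Each other scenario is built from a fresh CLWE pair $(G,y)$. Draw a standard normal $T$ conditioned on

$$(\chi T-p)/h\equiv-y\pmod1.$$

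This is a one-dimensional discrete Gaussian, which can be sampled efficiently. The scenario is $Tu_1+WG$ plus an independent standard Gaussian vector in the remaining $n-d-1$ directions.

We compute the law of such a scenario given $\xi^j$, $\sigma$ and $w$. By its Fourier series, a normal variable of variance $\varsigma^2\ge1$, reduced modulo 1, has density $1+O(e^{-2\pi^2\varsigma^2})$. For an unconditioned $T$, the density of $(\chi T-p)/h\bmod1$ is therefore $1\pm e^{-\Omega(d^2)}$.

Hence the density of the scenario relative to $\mathcal N(0,I_n)$ is $1\pm e^{-\Omega(d^2)}$ times the density of $y$ given $G$, evaluated at $-(\chi T-p)/h$. In the null case the latter density is 1. In the planted case the relative density is

$$\big(1\pm e^{-\Omega(d^2)}\big)\,f\Big(\frac{u_*^\top\xi-p}h\Big),\qquad u_*=\chi u_1+\lambda Ww.\tag{14}$$

Here $f$ is the even, 1-periodic density of $\nu\bmod1$, and we have used $\lambda/h=\sqrt d$. The vector $u_*$ has unit length, and $u_0^\top u_*=1-\kappa h$.

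By the Vapnik–Chervonenkis bound, with probability $1-e^{-\Omega(n)}$ every halfspace has empirical mass within $O(\sqrt{n/N})=o(h)$ of its mass under this law. The single scenario $\xi^j$ changes masses by only $1/N$. With probability $1-e^{-n^{\Omega(1)}}$, we also have

$$|u_0^\top\xi^j|\le n^{1/4},\qquad\sqrt n/2\le\|\xi^\perp\|\le\|\xi^j\|\le2\sqrt n.$$

Steps 2–4 take place on these events.

**Step 2: null instances have no exceptional point.** Here $\widehat Q(u)\ge s_*-o(h)$ for all $u$. By (12), every feasible point satisfies

$$u_0^\top x\le\|x\|\le\frac1{s'-o(h)}\le\Lambda-\Omega(h).\tag{15}$$

**Step 3: planted instances have one.** By (14), $Z=u_*^\top\xi$ has density $(1+o(h))\varphi(s)f((s-p)/h)$.

Consider an interval of length $h$ centered at a point of $p+h\mathbb Z$. On it, $f((s-p)/h)-1$ integrates to zero against every affine function. Its integral against $\varphi$ is therefore at most $h^3\max|\varphi''|$ in absolute value, where the maximum is over that interval. These errors sum to $O(h^2)$, so

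$$\Pr\{Z>p+h/2\}=1-\Phi(s_*+h/4)+o(h)=\varepsilon-\varphi(s_*)h/4+o(h).$$

The interval $(p+h/20,\,p+h/2]$ has mass at most $h\Pr\{|\nu|\ge1/20\}=o(h)$. Since $p+h/20=s_*-h/5$, we conclude that

$$\widehat{\mathbb P}\{Z>s_*-h/5\}\le\varepsilon-\varphi(s_*)h/5.$$

This implies $\widehat V(u_*)\le s'-h/7$. The implication is immediate in cases (a) and (b). In case (c) it follows from (2), because $\theta=o(h^2)$ and the empirical law of $Z$ satisfies

$$\Gamma_Z(s_*-h/7)\ge\frac{\varphi(s_*)h}5\Big(\frac{2h}{35}\Big)^q\ge\theta^q.$$

Thus $x=u_*/(s'-h/8)$ is feasible. It is exceptional because

$$(1-\kappa h)(s'-h/16)\ge s'-3h/32\ge s'-h/8.$$

Hence all optimal solutions are exceptional.

**Step 4: the status of scenario $j$ in a planted instance.** Let $u$ be a unit vector with $1-(u^\top u_*)^2\ge h^{3/2}$. Under $\mathcal N(0,I_n)$ and given $u^\top\xi$, the variable $u_*^\top\xi/h$ is normal with variance at least $h^{-1/2}$. The conditional mean of (14) is therefore $1\pm e^{-\Omega(\sqrt d)}$.

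So the planted law of $u^\top\xi$ is within $o(h)$ of the standard normal law in total variation. This gives $\widehat Q(u)\ge s_*-o(h)$, which is incompatible with (13).

The direction $u$ of an exceptional point $x$ must therefore satisfy $1-(u^\top u_*)^2<h^{3/2}$. Since $u_0^\top u>0$, it cannot be close to $-u_*$. Hence $\|u-u_*\|\le2h^{3/4}$, and

$$\sigma\,u^\top\xi^j\ge\chi\lambda\|\xi^\perp\|-|u_0^\top\xi^j|-2h^{3/4}\|\xi^j\|=\Omega\big(\sqrt{n/d}\big).$$

The right side tends to infinity, and $\|x\|\ge1/s'$. Thus every optimal solution has $z_j(x)=0$ if $\sigma=1$, and $z_j(x)=1$ if $\sigma=-1$.

**Step 5: the distinguisher.** For property (i), run the procedure on the constructed instance. Accept if it returns no exceptional incumbent and one of the following holds:

- $\sigma=1$ and $j\in\mathcal S_1$;
- $\sigma=-1$ and $j\in\mathcal S_0$.

In the planted case, Steps 3 and 4 show that acceptance contradicts weak safety. It therefore has probability at most $e^{-n^{\Omega(1)}}$, for every $w$.

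In the null case, for each $(j,\sigma)$ the instance is within total variation $Ne^{-\Omega(d^2)}$ of an i.i.d. Gaussian instance. Whenever the procedure fixes a variable and (15) holds, at least one of the $2N$ pairs $(j,\sigma)$ leads to acceptance. The acceptance probability is thus at least $n^{-O(1)}$.

For property (ii), accept if $v^L>-\sqrt n\,\Lambda$. Step 3 rules this out in the planted case, up to the same negligible probability. In the null case it has probability at least $n^{-O(1)}$, by (15) and $n^{-\alpha}=o(h)$.

In both cases, polynomially many repetitions with fresh samples decide CLWE. □

Three remarks clarify the scope of Theorem 3.

(i) The proof tolerates finite precision. Moving each scenario by at most $1/n$ changes $\widehat Q$ and $\widehat V$ by at most $1/n=o(h)$, and every estimate above has this much slack.

(ii) The difficulty lies in certification. On Gaussian data, $\widehat V(u)=s'+o(1)$ uniformly in $u$ with high probability. So the explicit point $u_0/\widehat V(u_0)$ is already asymptotically optimal.

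(iii) Theorems 2 and 3 apply to the same data. Fix $q<\infty$ and $\theta>0$, and take $N=\lceil n^{C_0+1}\rceil$ in (11). For large $n$, with high probability, Algorithm 1 fixes a $1-o(1)$ share of the variables and certifies a relative gap below $1/N$. Now set $\theta=0$ or $q=\infty$. If CLWE is hard, no weakly safe polynomial-time procedure fixes any variable with inverse-polynomial probability.

## 5. Conclusion

For a single chance constraint with Gaussian data, the reach of variable fixing depends on the ambiguity set. A fixed positive radius of finite type allows all but $(m\log N)^{C_0}$ variables to be fixed. Without it, in the regimes of Theorem 3, fixing a single variable is as hard as CLWE.

The exponent $C_0$ comes from a compactness argument and may be large, so we make no claim about practical running times. Algorithm 1 also needs the sampling law as an input, and it does not solve the remaining nonconvex problem. The best dependence of $C_0$ on $\theta$, joint chance constraints, and non-elliptical laws remain open.

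## References

Ahmed S, Luedtke J, Song Y, Xie W (2017) Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. *Mathematical Programming* 162:51–81.

Bandeira AS, Kunisky D, Wein AS (2020) Computational hardness of certifying bounds on constrained PCA problems. *Proc. ITCS*.

Bruna J, Regev O, Song MJ, Tang Y (2021) Continuous LWE. *Proc. STOC*.

Del Pia A (2026) 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911.

Diakonikolas I, Kane DM, Kontonis V, Liu S, Zarifis N (2023a) Efficient testable learning of halfspaces with adversarial label noise. arXiv:2303.05485.

Diakonikolas I, Kane DM, Ren L (2023b) Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *Proc. ICML*.

Diakonikolas I, Kane DM, Stewart A (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

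Gollakota A, Klivans AR, Kothari PK (2023a) A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *Proc. STOC*.

Gollakota A, Klivans AR, Stavropoulos K, Vasilyan A (2023b) An efficient tester-learner for halfspaces. arXiv:2302.14853.

Ho-Nguyen N, Kılınç-Karzan F, Küçükyavuz S, Lee D (2023) Strong formulations for distributionally robust chance-constrained programs with left-hand side uncertainty under Wasserstein ambiguity. *INFORMS Journal on Optimization* 5(2):211–232.

Jiang N, Xie W (2023) ALSO-X#: Better convex approximations for distributionally robust chance constrained programs. arXiv:2302.01737.

Jiang N, Xie W (2025) The Terminator: An integration of inner and outer approximations for solving regular and distributionally robust chance constrained programs via variable fixing. Title and numbering follow the preprint version.

Kelley JE (1960) The cutting-plane method for solving convex programs. *Journal of SIAM* 8(4):703–712.

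Li Y, Long PM, Srinivasan A (2001) Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62(3):516–527.

Luedtke J, Ahmed S, Nemhauser GL (2010) An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming* 122:247–272.

Porras Á, Domínguez C, Morales JM, Pineda S (2023) Tight and compact sample average approximation for joint chance-constrained problems with applications to optimal power flow. *INFORMS Journal on Computing*.

Rubinfeld R, Vasilyan A (2023) Testing distributional assumptions of learning algorithms. *Proc. STOC*.

Song Y, Luedtke JR, Küçükyavuz S (2014) Chance-constrained binary packing problems. *INFORMS Journal on Computing* 26(4):735–747.

Van Dessel G, Glineur F (2025) Presolve techniques for quasi-convex chance constraints with finite-support low-dimensional uncertainty. arXiv:2504.05785.

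Wang Y, Jiang N, Shen H (2026) On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199.

Xie W (2021) On distributionally robust chance constrained programs with Wasserstein distance. *Mathematical Programming* 186:115–155.

Xie W, Ahmed S (2020) Bicriteria approximation of chance-constrained covering problems. *Operations Research* 68(2):516–533.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $\mathcal D$ be the set of laws on $\mathbb R$ with density at most $2K^2e^{-|y|/K}$. Assumption 1 gives $\rho/K\le\mathbb P\{T\in J\}\le2K^2\rho$. It also shows that, under $\mathbb P$, both the law of $u^\top\xi$ and the conditional law of $Y$ given $T\in J$ belong to $\mathcal D$.

We claim that some $k\ge4$ has the following property. If $\nu\in\mathcal D$ and the first $k$ moments of a law $\mu$ are within $1/k$ of those of $\nu$, then $\mu$ and $\nu$ are within $\tau$ in both type 2 Wasserstein distance and Kolmogorov distance.

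Otherwise, take a counterexample $(\mu_k,\nu_k)$ for each $k$. Along a subsequence, $\nu_k$ converges weakly and in all moments to some $\nu\in\mathcal D$. This law has exponential tails, so it is determined by its moments. Hence $\mu_k$ also converges to $\nu$, weakly and in second moment. Since $\nu$ is continuous, both sequences converge to $\nu$ in both distances. This is a contradiction.

For $0\le i\le k$, the absolute values of the coefficients of $(u^\top\xi)^i$ sum to $\|u\|_1^i\le m^k$. The same holds for $Y^i$. The test therefore gives

$$|(\widehat{\mathbb P}-\mathbb P)(u^\top\xi)^i|\le\zeta,\qquad|(\widehat{\mathbb P}-\mathbb P)[Y^i\,\mathbb I\{T\in J\}]|\le\zeta\rho.$$

Choose $\zeta\le\tau$ small in terms of $k$ and $K$. Then both the unconditional and the conditional moments differ by at most $1/k$. This proves (ii) and the first two assertions of (i).

The lower density bound gives $|\widehat Q(u)-s_*|\le2K\tau$. Let $\Gamma$ and $\widehat\Gamma$ be the functions (2) for $u^\top\xi$ under the two laws. Both integrands in the second formula of (2) vanish for $s<s_*-1$. Hence $|\widehat\Gamma-\Gamma|\le C\tau$ on $(-\infty,t_*+1]$.

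The function $\Gamma$ is convex, with $\Gamma(s_*)=0$ and $\Gamma(t_*)=\theta^q$. Therefore

$$|\Gamma(\beta)-\theta^q|\ge\theta^q\,\frac{|\beta-t_*|}{t_*-s_*}\qquad\text{for }\beta\ge s_*.$$

So $\widehat\Gamma-\theta^q$ changes sign within $C\tau$ of $t_*$. This completes (i).

For (iii), take $\tau\le1/(2K)$. Each slice then has empirical mass between $\rho/C$ and $C\rho$. Under $\mathbb P$, the conditional mean of $Y$ on a slice is zero by symmetry, so by (ii) its empirical counterpart has absolute value at most $\tau$. The interval $I$ consists of whole slices and at most two partial ones. Each partial slice contributes at most $C\rho$ to both $\widehat{\mathbb P}\{T\in I\}$ and $\widehat{\mathbb P}[|Y|\,\mathbb I\{T\in I\}]$. Summing over the slices proves (iii). □

### A.2. Proof of Lemma 2

We use the following theorem of Li et al. (2001). Let $\mathcal F$ be a class of $[0,1]$-valued functions with pseudo-dimension $d_0$, and let $\alpha,\rho,p\in(0,1/2]$. Suppose that

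$$N\ge\frac{C}{\alpha^2\rho}\Big(d_0\log\frac1\rho+\log\frac1p\Big),$$

where $C$ is an absolute constant. Then, with probability at least $1-p$, every $f\in\mathcal F$ satisfies $|(\widehat{\mathbb P}-\mathbb P)f|\le\alpha(\rho+\mathbb Pf+\widehat{\mathbb P}f)$. It follows that $|(\widehat{\mathbb P}-\mathbb P)f|\le4\alpha(\rho+\mathbb Pf)$.

By (5), $m^{2k+1}\le N$. Choose $R=C\log N\ge1$ such that $\mathbb P\{\|\xi\|_\infty>R\}\le N^{-10}$. With probability at least $1-N^{-9}$, every scenario satisfies $\|\xi^j\|_\infty\le R$. This gives the norm bound.

For each monomial $M$ of degree at most $k$ and each sign, consider the class of functions

$$R^{-k}(\pm M)_+\,\mathbb I\{\|\xi\|_\infty\le R\}\,\mathbb I\{\xi\in S\},$$

where $S$ is a slab or all of $\mathbb R^m$. Any set of points pseudo-shattered by this class is shattered by slabs, so the pseudo-dimension is $O(m)$.

Apply the theorem with $\alpha=\zeta/(C'm^kR^k)$ and $p=N^{-2}/(4(m+1)^k)$, where $C'$ is a large constant. Its condition follows from (5) when $C_1$ is large. By a union bound, with total probability at least $1-N^{-2}$, all $M$ and $S$ satisfy

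$$\big|(\widehat{\mathbb P}-\mathbb P)[M\,\mathbb I\{\xi\in S\}]\big|\le\frac{8\zeta}{C'm^k}\big(\rho+\mathbb P(S)\big)+(\mathbb PM^2)^{1/2}N^{-5}.$$

The last term accounts for the truncation, and $\mathbb PM^2$ is bounded in terms of $k$ and $K$. Since $m^{-k}\rho\ge C_1/N$, this term is at most $\zeta m^{-k}\rho/2$ when $C_1$ is large.

A slab of width $\ell$ has $\mathbb P(S)\le2K^2\ell$. For $C'$ large, the displayed inequality therefore gives both parts of the test at every unit vector. Taking $M=1$ gives the bound on the mass of slabs. □
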